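# On the Over-Fitting of Function Representations with Discrete and Continuous Variable Sinusoidal Basis under Squared Error Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

If $s$ basis functions are selected so as to fit $N$ samples of Gaussian noise with variance $\sigma_*^2$, the expectations of the empirical loss and of the expected loss are $\sigma_*^2\{1\mp C(s,N)/N\}$. For selection from an orthonormal system and $s\ge2$, Hagiwara, Toda and Usui placed $C(s,N)$ between about $2\log N$ and $2s\log N$. We determine $C(s,N)$ up to $o(s)$, uniformly as $N/s\to\infty$, in a setting which contains theirs but needs neither orthonormality nor discreteness. In particular, the 3-layered network with $s$ unrestricted sinusoidal hidden units satisfies

$$\frac{C(s,N)}{s}=2\log N+\log\log\frac Ns+\log\frac{\pi}{12}+2+2\gamma-2\sum_{j=1}^s\frac1j+o(1),$$

where $\gamma$ is the Euler constant. No separation of the frequencies and no bound on the weights is assumed. We also approximate the joint distribution of the minimum empirical losses, and obtain the exact critical penalty for selecting the number of units under pure noise.

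**Key words:** variable basis, sinusoidal network, over-fitting, periodogram, extreme values, model selection

## 1. Introduction

A model selection criterion has to correct the empirical loss for the part of the noise which the model has fitted. For a linear model with $s$ fixed basis functions this part is $s\sigma_*^2/N$ on average, which leads to criteria such as PSE[1]. A layered neural network also chooses its basis functions from the samples. The number $s$ must then be replaced by a larger quantity $C(s,N)$.

Hagiwara, Toda and Usui[10] studied this quantity for a Gaussian noise sequence, with $s$ functions chosen from an orthonormal system of size $N$. Their main result (Theorem 3 of [10]) gives $2\log N-O(1)\le C(s,N)\le 2s\log N+O(s)$ for $s\ge2$. The two bounds differ by a factor $s$. For their example of a continuous variable basis, the network with sinusoidal hidden units, only the lower bound carries over. Lower bounds of order $\log N$ were later found for other hidden units[7][8][9], and the cost of the search has been studied in terms of degrees of freedom[17].

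The sinusoidal model has also been studied in time series analysis. The limit law of the periodogram maximum, which corresponds to $s=1$, is due to Turkman and Walker[18]. The largest ordinates at the Fourier frequencies have a Poisson limit[6]. Logarithmic penalties for the number of sinusoids appear in [11][16], and Nadler and Kontorovich[14] calibrated the penalty by the extreme value law of the periodogram.

The difficulty in fitting many free frequencies jointly is that they may collide. A cluster of $k$ frequencies can imitate a sinusoid multiplied by any polynomial of degree less than $k$, so the fit is not a sum of periodogram values. Signals without a frequency gap have been studied algorithmically[3][4], and Ostrovskii[15] determined their minimax risk up to logarithmic factors. We know of no earlier result which gives the second or the third term of $C(s,N)$ for a growing number of unrestricted frequencies.

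Here we obtain all terms down to $o(s)$, with an explicit error bound, whenever $N/s\to\infty$. We first define the representations and the losses. Next we show that, for every sinusoidal dictionary containing the Fourier basis, colliding frequencies gain only $o(s)$ over well separated ones (Theorem 1). This is the main new step. We then evaluate the separated problem for oversampled discrete dictionaries and for the unrestricted network (Theorem 2). Finally we discuss model selection. In the orthonormal case and in the case $s=1$, the expansion can also be derived from classical extreme value theory, and we claim no novelty for these two cases.

## 2. Function Representation

Let the inputs be $x_t=2\pi t/N$, $t=0,\dots,N-1$, as in the last example of [10]. At these inputs, the output of a sinusoidal hidden unit with any real weight and threshold is, up to sign,

$$\phi_b=\bigl(\cos(\theta t+\varphi)\bigr)_{t=0}^{N-1},\qquad b=(\theta,\varphi)\in B_\infty=[0,\pi]\times[0,\pi).\tag{1}$$

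We call $\theta$ the frequency. A basis parameter space $B\subseteq B_\infty$ defines the function representation with outputs $\sum_{j=1}^sc_j\phi_{b_j}$, where $c_j\in\boldsymbol R$ and $b_j\in B$. For positive integers $p,r$, let

$$B_{p,r}=\Bigl\{(\theta,\varphi)\in B_\infty\ ;\ \theta\in\frac{2\pi}{pN}\boldsymbol Z,\ \varphi\in\frac{\pi}{2r}\boldsymbol Z\Bigr\}.\tag{2}$$

We always assume that $B_{1,1}\subseteq B\subseteq B_\infty$.

**Example** After normalization, the nonzero vectors given by $B_{1,1}$ form the real Fourier basis. This is an orthonormal discrete variable basis (ODV) in the sense of [10]. For $pr>1$, the space $B_{p,r}$ gives an overcomplete discrete dictionary which is not orthonormal. The space $B_\infty$ gives the unrestricted sinusoidal network. □

## 3. Regression Model and Loss Function

As in [10], the samples are a Gaussian noise sequence $\boldsymbol y=\sigma_*Z$, where $Z=(Z_0,\dots,Z_{N-1})$ is standard normal. We denote by $\mathcal M^B(s)$ the regression model with $s$ basis functions from $B$. Let $P_V$ be the orthogonal projection onto a subspace $V$, and put $U_0=0$ and

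$$U_j=\sup_{b_1,\dots,b_j\in B}\bigl\|P_{\operatorname{span}(\phi_{b_1},\dots,\phi_{b_j})}Z\bigr\|^2,\qquad C^B(s,N)=E[U_s].\tag{3}$$

The fitted vector $\widehat g$ is a point nearest to $\boldsymbol y$ in the closure of the set of outputs. Its empirical loss is $\|\boldsymbol y-\widehat g\|^2/N$. Its expected loss, on independent samples at the same inputs, is $\sigma_*^2+\|\widehat g\|^2/N$. The set of outputs is a cone, so $\boldsymbol y-\widehat g\perp\widehat g$ and $\|\widehat g\|^2=\sigma_*^2U_s$. Hence the expectations of the two losses are

$$R^B_{\rm emp}(s,N)=\sigma_*^2-\frac{\sigma_*^2}NC^B(s,N),\qquad R^B(s,N)=\sigma_*^2+\frac{\sigma_*^2}NC^B(s,N).\tag{4}$$

By rotation invariance, $C^{B_{1,1}}(s,N)$ equals the quantity $C^{ODV}(s,N)$ of [10] for every orthonormal system.

We use the notation

$$\Lambda=\log\frac Ns,\quad \epsilon=\frac{(\log\Lambda)^2}{\Lambda},\quad D=\lceil\Lambda^4\rceil,\quad\delta=\frac{\pi D}N,\quad u_0=2\Lambda-14\log\Lambda,\tag{5}$$

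where $\lceil\cdot\rceil$ rounds upward. We assume $\Lambda\ge\Lambda_0$ for a sufficiently large constant $\Lambda_0$. Note that $N\ge e^\Lambda$ and $e^{-u_0/2}=\Lambda^7s/N$. The letters $c,K$ denote positive constants which may change from line to line. All constants are absolute, except that in the statements about $B_{p,r}$ in sections 6 and 7 they may depend on $p$ and $r$.

The following weighted union bound is standard in model selection; see e.g. [2].

**Lemma 1** *Let $(V_\alpha)$ be a finite family of subspaces, $\ell_\alpha$ real numbers, and $\widehat\alpha$ a random index. For $0<\tau<1$,*

$$(1-\tau)E\|P_{V_{\widehat\alpha}}Z\|^2\le E\Bigl[2\ell_{\widehat\alpha}+\dim V_{\widehat\alpha}\log\frac1\tau\Bigr]+2\log\sum_\alpha e^{-\ell_\alpha}.\tag{6}$$

**Proof** The variable $Y_\alpha=\tau^{\dim V_\alpha/2}\exp\{(1-\tau)\|P_{V_\alpha}Z\|^2/2-\ell_\alpha\}$ has mean $e^{-\ell_\alpha}$. By Jensen's inequality, $E\log Y_{\widehat\alpha}\le\log\sum_\alpha EY_\alpha$. □

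## 4. Rounding of the Basis Parameters

For a finite multiset $A$ in $[0,\pi]$, let $|A|$ be its size counted with multiplicity, and put

$$Q_A(z)=\prod_{\theta\in A}(1-e^{\mathrm i\theta}z)(1-e^{-\mathrm i\theta}z).$$

Let $V(A)\subseteq\boldsymbol R^N$ consist of the vectors of the first $N$ Taylor coefficients of $a/Q_A$, where $a$ is a real polynomial of degree less than $2|A|$. Define $V_2(A)$ in the same way from $a/Q_A^2$ with $\deg a<4|A|$. Then $\dim V_2(A)\le4|A|$, and $V(A)$ contains every $\phi_b$ whose frequency is in $A$.

Divide $[0,\pi]$ into $N$ cells of length $\pi/N$, and let $q$ be a positive integer. If a cell contains $n\ge1$ points of $A$, we divide it into $qn$ equal intervals and move each of these points to the midpoint of its interval. The resulting multiset is denoted by $[A]_q$ and is called $q$-rounded. No point leaves its cell, and rounding commutes with restriction to a union of cells. The number of possible rounded contents of a cell with $n$ points is at most

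$$\binom{qn+n-1}{n}\le(6q)^n.\tag{7}$$

Frequencies without a gap are also perturbed in [4]. In the next lemma, doubling the multiplicities cancels the first order error and gives a bound independent of $|A|$.

**Lemma 2** *For every $f\in V(A)$ and $q\ge1$, there is $f_q\in V_2([A]_q)$ with $\|f-f_q\|\le Kq^{-2}\|f\|$.*

**Proof** Let $\theta'$ be the rounded position of $\theta\in A$, and let $\widetilde A$ consist of the reflected points $2\theta'-\theta$. Then

$$\Psi(z)\equiv\frac{Q_A(z)Q_{\widetilde A}(z)}{Q_{[A]_q}(z)^2}=\prod_{\theta\in A}\ \prod_{\zeta=e^{\pm\mathrm i\theta'}}\Bigl(1+\frac{2\{1-\cos(\theta-\theta')\}\zeta z}{(1-\zeta z)^2}\Bigr).\tag{8}$$

Fix $z$ with $|z|=e^{-1/N}$. The cells and their negatives divide the circle into $2N$ arcs. For each integer $l\ge0$, at most four arcs have a distance from $-\arg z$ in $[l\pi/N,(l+1)\pi/N)$. If $\arg\zeta$ is in such an arc, then $|1-\zeta z|^2\ge c(1+l^2)/N^2$. If the arc carries $n$ points, the moduli of its fractions in (8) therefore sum to at most

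$$n\Bigl(\frac{\pi}{qnN}\Bigr)^2\frac{N^2}{c(1+l^2)}\le\frac K{q^2(1+l^2)}.$$

Summing over the arcs gives $|\Psi(z)-1|\le e^{K/q^2}-1=O(q^{-2})$.

Suppose that $f$ comes from $a/Q_A$, and write $f(z)=\sum_{t<N}f_tz^t$. Let $f_q$ be the vector of the first $N$ coefficients of $\Psi(z)f(z)$. These are also the first $N$ coefficients of $aQ_{\widetilde A}/Q_{[A]_q}^2$, so $f_q\in V_2([A]_q)$. Parseval's identity on the circle $|z|=e^{-1/N}$ gives $\|f_q-f\|\le e\,\sup|\Psi-1|\,\|f\|$. □

From now on $q=\lceil\Lambda\rceil$, and "rounded" means $q$-rounded.

**Lemma 3** *There is a random variable $\Delta\ge0$ with $E\Delta\le Ks/\Lambda$ such that*

$$\|P_{V(A)}Z\|^2\le\|P_{V_2([A]_q)}Z\|^2+\Delta\qquad\text{whenever }|A|\le s.\tag{9}$$

*Moreover, $EU_s\le Ks\Lambda$.*

**Proof** Put $q_l=2^lq$ for $l\ge0$. By (7), the number of $q_l$-rounded multisets of size at most $s$ is at most $\binom{N+s}s(6q_l)^s\le e^{Ks(\Lambda+l)}$. Let $T_l$ be the maximum of $\|P_{V_2(F)+V_2(F')}Z\|$ over $q_l$-rounded $F$ and $q_{l+1}$-rounded $F'$ of size at most $s$. Lemma 1 with $\tau=1/2$ and $\ell_\alpha=0$ gives $ET_l^2\le Ks(\Lambda+l)$.

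For a unit vector $f\in V(A)$, Lemma 2 gives $f=f_{q_0}+\sum_{l\ge0}(f_{q_{l+1}}-f_{q_l})$ and

$$\langle f,Z\rangle\le\|P_{V_2([A]_q)}Z\|+T,\qquad T=K\sum_{l\ge0}q_l^{-2}T_l.$$

The first term on the right is at most $T_0$, and $ET^2\le Ks\Lambda q^{-4}$ by Minkowski's inequality. Thus $\Delta=2T_0T+T^2$ has the required properties. Finally, $U_s\le T_0^2+\Delta$. □

## 5. Reduction to Separated Basis Functions

We call $b_1,\dots,b_j$ *separated* if their frequencies lie in $[\delta,\pi-\delta]$ and differ pairwise by at least $\delta$. Put $W_0=0$ and, for $1\le j\le s$,

$$I(b)=\frac2N\langle\phi_b,Z\rangle^2,\qquad W_j=\sup\Bigl\{\sum_{l=1}^jI(b_l)\ ;\ b_1,\dots,b_j\in B\text{ separated}\Bigr\}.\tag{10}$$

We use the two-sided large sieve inequality, which follows from Theorem 1 of Montgomery and Vaughan[13]. If the real numbers $\alpha_l$ are at least $\delta$ apart modulo $2\pi$ and $J$ is an interval of integers, then

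$$\Bigl|\sum_{t\in J}\Bigl|\sum_la_le^{\mathrm i\alpha_lt}\Bigr|^2-|J|\sum_l|a_l|^2\Bigr|\le\frac{2\pi}\delta\sum_l|a_l|^2=\frac{2N}D\sum_l|a_l|^2.\tag{11}$$

For separated $b_l$, apply (11) to the numbers $\pm\theta_l$. It shows that the Gram matrix of the vectors $\sqrt{2/N}\phi_{b_l}$ has its eigenvalues in $[1-2/D,1+2/D]$. Their span $S$ therefore satisfies

$$(1-2/D)\|P_SZ\|^2\le\sum_lI(b_l)\le(1+2/D)\|P_SZ\|^2.\tag{12}$$

A large cluster may be correlated with units whose frequencies are far from it. The next lemma confines such frequencies to a small set of cells. The filter in the proof is Ostrovskii's Christoffel function filter (Proposition 2.1 of [15]).

**Lemma 4** *To every multiset $F$ one can assign a set $\mathcal E(F)$ of at most $K|F|\Lambda^6$ cells, increasing with $F$, with the following property. If $g$ is a linear combination of separated units whose frequencies lie outside these cells, then*

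$$|\langle f,g\rangle|\le K\Lambda^{-2}\|f\|\,\|g\|\qquad\text{for all }f\in V_2(F).\tag{13}$$

**Proof** Let $\mathcal S$ be the space of complex two-sided sequences annihilated by $Q_F^2$ evaluated at the lag operator. It has dimension $4|F|$, increases with $F$, and is invariant under shifts and conjugation. Every $f\in V_2(F)$ is the restriction of an element of $\mathcal S$.

Put $m=\lceil N/D\rceil$. Let $\Pi$ be the orthogonal projection of $\boldsymbol C^m$ onto the restrictions of $\mathcal S$ to $\{0,\dots,m-1\}$, and define

$$(\mathsf Tf)_t=\frac1m\sum_{j,k=0}^{m-1}\Pi_{jk}f_{t-j+k},\qquad\kappa(\theta)=\frac1m\bigl\|\Pi(e^{\mathrm i\theta k})_{k=0}^{m-1}\bigr\|^2 .$$

Shift invariance gives $\mathsf Tf=f$ on $\mathcal S$. Also, $\mathsf T$ multiplies the sequence $e^{\mathrm i\theta t}$ by $\kappa(\theta)$. The function $\kappa$ is an even trigonometric polynomial of degree less than $m$. It increases with $F$, takes values in $[0,1]$, and satisfies $\int_{-\pi}^\pi\kappa=2\pi\operatorname{tr}\Pi/m\le8\pi|F|/m$.

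Let $\mathcal E(F)$ be the set of cells on which $\kappa$ exceeds $\Lambda^{-2}$ somewhere. By Bernstein's inequality $\int|\kappa'|\le m\int\kappa$, the suprema of $\kappa$ over the cells sum to at most

$$\frac N\pi\int\kappa+\int|\kappa'|\le K|F|D.$$

This gives the bound on the number of cells.

Let $\mathsf T_N$ be the compression of $\mathsf T$ to the indices $0,\dots,N-1$. It is a Toeplitz matrix with symbol $\kappa$, so it is symmetric with eigenvalues in $[0,1]$. Let $J_1$ consist of the first $m$ and the last $m$ indices, and $J_2$ of the first $2m$ and the last $2m$. Then $f-\mathsf T_Nf$ vanishes outside $J_1$.

Write $g_t=\sum_la_le^{\mathrm i\alpha_lt}$, where the $\alpha_l$ are the frequencies of $g$ and their negatives, and put $g'_t=\sum_l\kappa(\alpha_l)a_le^{\mathrm i\alpha_lt}$. The vector $\mathsf T_Ng$ agrees with $g'$ outside $J_1$ and with $\mathsf T_N(1_{J_2}g)$ on $J_1$. Hence

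$$|\langle f,g\rangle|\le|\langle f-\mathsf T_Nf,g\rangle|+|\langle f,\mathsf T_Ng\rangle|\le\|f\|\bigl(2\|1_{J_2}g\|+\|g'\|\bigr).$$

By (11), $\|1_{J_2}g\|^2\le K\|g\|^2/D$ and $\|g'\|\le K\Lambda^{-2}\|g\|$. This proves (13). □

We now define the *core* of a rounded multiset $F$ with $|F|\le s$. Call $D+1$ consecutive cells a window. By a fixed rule, choose a maximal family of disjoint windows, each containing at least two points of $F$. Let $\mathcal E_0$ consist of these windows, enlarged by $D$ cells on both sides, together with the first $D$ and the last $D$ cells. Recursively, let $F_l$ be the part of $F$ in the cells of $\mathcal E_l$, and put

$$\mathcal E_{l+1}=\mathcal E_0\cup\mathcal E(F_l).\tag{14}$$

Both sequences increase, so they reach limits $\mathcal E^*$ and $F^*$ with $\mathcal E^*=\mathcal E_0\cup\mathcal E(F^*)$. The multiset $F^*$ is the core.

By maximality, every window containing two points of $F$ lies in $\mathcal E_0$. Hence the points outside the core are separated and avoid $\mathcal E(F^*)$. This remains true if they are moved within their cells.

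**Lemma 5** *For $0\le k\le j\le s$, the number of rounded $F$ with $|F|=j$ and $|F^*|=k$ is at most*

$$\exp\{(j-k/2)\Lambda+Ks\log\Lambda\}.\tag{15}$$

**Proof** By Lemma 4, $\mathcal E^*$ has at most $\bar n=\lceil Ks\Lambda^6\rceil$ cells. We describe $F$ by four items.

1. The chosen windows. There are at most $k/2$ of them.
2. The numbers of points in the cells of $\mathcal E_0$, then of $\mathcal E_1\setminus\mathcal E_0$, and so on. Each group is read from left to right, and the list is padded with zeros to length $\bar n$.
3. The $j-k$ distinct cells occupied by the points outside the core.
4. The rounded positions of the points, relative to their cells, for the entries of items 2 and 3.

These items determine $F$. Indeed, item 1 gives $\mathcal E_0$. Once $\mathcal E_l$ is known, items 2 and 4 give $F_l$, and then (14) gives $\mathcal E_{l+1}$.

For any real $a\ge0$,

$$\sum_{l\le a}\binom Nl\le(N/s)^a(1+s/N)^N\le e^{a\Lambda+s}.$$

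So items 1 and 3 together have at most $e^{(j-k/2)\Lambda+2s}$ values. Item 2 has at most $\binom{\bar n+s}s\le(K\Lambda^6)^s$ values. Given these, item 4 has at most $(6q)^s$ values by (7). □

**Lemma 6** *There is a random variable $\Delta'\ge0$ with $E\Delta'\le Ks/\Lambda$ such that*

$$W_{j-k}+ku_0\le W_j+\Delta'\qquad(0\le k\le j\le s).\tag{16}$$

**Proof** Consider the parameters $(2l\delta,0)\in B_{1,1}$ for $1\le l\le N/(2D)-1$. There are at least $s$ of them, and their values $I(b)$ are independent $\chi_1^2$ variables. The number of values exceeding $u_0$ is binomial, with mean at least $c(N/D)\Lambda^{-1/2}e^{-u_0/2}\ge cs\Lambda^{5/2}$. Let $\mathcal B$ be the event that this number is less than $s$. Chebyshev's inequality gives $P(\mathcal B)\le K\Lambda^{-2}$.

Any frequency is at distance less than $\delta$ from at most one of the points $2l\delta$. Hence, out of any $s$ of these parameters, $k$ can be appended to a given separated $(j-k)$-tuple so that it remains separated. Thus (16) holds with $\Delta'=su_01_{\mathcal B}$. □

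**Theorem 1** *For every $B$ with $B_{1,1}\subseteq B\subseteq B_\infty$, and all $s,N$ with $\Lambda\ge\Lambda_0$,*

$$E\max_{0\le j\le s}|U_j-W_j|\le Ks\epsilon.\tag{17}$$

**Proof** By (12), $W_j-U_j\le2U_s/D$ for all $j\le s$. By Lemma 3 this bound has mean at most $Ks/\Lambda$. Let $\widehat\jmath$ maximize $U_j-W_j$ over $0\le j\le s$, so that $U_{\widehat\jmath}\ge W_{\widehat\jmath}$. It remains to bound $E[U_{\widehat\jmath}-W_{\widehat\jmath}]$.

Choose $\widehat\jmath$ units whose span $S$ satisfies $\|P_SZ\|^2\ge U_{\widehat\jmath}-1/\Lambda$. The choice can be made measurably, because the supremum in (3) is unchanged when $B$ is replaced by a countable dense subset. Let $A$ be the multiset of their frequencies, and put $F=[A]_q$ and $k=|F^*|$.

We first show that the core is small. By Lemma 3, and by (16) with $k=j$,

$$E\|P_{V_2(F)}Z\|^2\ge u_0E\widehat\jmath-Ks/\Lambda.$$

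Apply Lemma 1 to all rounded multisets of size at most $s$, with $\tau=1/\Lambda$ and $\ell_F=(|F|-|F^*|/2)\Lambda$. Lemma 5 gives $\sum e^{-\ell_F}\le(s+1)^2e^{Ks\log\Lambda}$, so

$$(1-1/\Lambda)E\|P_{V_2(F)}Z\|^2\le2\Lambda E\widehat\jmath-\Lambda Ek+Ks\log\Lambda.$$

Comparing the two inequalities, we obtain

$$Ek\le Ks\frac{\log\Lambda}\Lambda.\tag{18}$$

Next we bound the contribution of the core. Let $A^*$ be the part of $A$ in the cells of $\mathcal E^*$, so that $[A^*]_q=F^*$. Apply Lemma 1 to the same family, now with the random index $F^*$, with $\tau=1/\Lambda$, and with the weight $\ell_{F'}=|F'|\{\Lambda+\log(6q\Lambda)\}$ for a rounded multiset $F'$. Summing cell by cell with (7) gives

$$\sum_{F'}e^{-\ell_{F'}}\le\Bigl(\sum_{n\ge0}(e^{-\Lambda}/\Lambda)^n\Bigr)^N\le e^{2s/\Lambda}.$$

Together with Lemma 3 and (18), this yields

$$E\|P_{V(A^*)}Z\|^2\le(2\Lambda+K\log\Lambda)Ek+Ks/\Lambda\le u_0Ek+Ks\epsilon.\tag{19}$$

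Finally, let $S'$ be the span of the other $\widehat\jmath-k$ units. They are separated and avoid $\mathcal E(F^*)$. By Lemmas 2 and 4, for $f\in V(A^*)$ and $g\in S'$ we have $|\langle f,g\rangle|\le K\Lambda^{-2}\|f\|\|g\|$, and hence

$$\|f+g\|^2\ge(1-K\Lambda^{-2})(\|f\|^2+\|g\|^2).$$

Since $S\subseteq V(A^*)+S'$, the Cauchy–Schwarz inequality and (12) give

$$(1-K\Lambda^{-2})\|P_SZ\|^2\le\|P_{V(A^*)}Z\|^2+W_{\widehat\jmath-k}.$$

Take expectations and use $EU_s\le Ks\Lambda$, (19) and (16). We obtain

$$EU_{\widehat\jmath}\le E[W_{\widehat\jmath-k}+ku_0]+Ks\epsilon\le EW_{\widehat\jmath}+Ks\epsilon.\qquad\square$$

## 6. The Statistical Properties of $\mathcal M^B(s)$

In this section $B$ is $B_{p,r}$ or $B_\infty$. We define the effective number of candidates by

$$N_B=\frac{prN}{\sqrt{\pi\Lambda}}\quad(B=B_{p,r}),\qquad N_B=N\sqrt{\frac{\pi\Lambda}{12}}\quad(B=B_\infty).\tag{20}$$

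We evaluate $W_j$ by the classical method of blocks and upcrossings[12]. We give the details because the estimates must be uniform in $s$.

With $X^0(\theta)=\sqrt{2/N}\sum_{t=0}^{N-1}Z_te^{\mathrm i\theta t}$, we have $I(\theta,\varphi)=(\operatorname{Re}e^{\mathrm i\varphi}X^0(\theta))^2$. We first replace $X^0$ by a process with a finite range of dependence.

Fix a smooth even function $\chi$, supported in $[-1/2,1/2]$, with $\chi(0)=1$ and $\widehat\chi(y)=\int\chi(x)e^{-\mathrm ixy}dx\ge0$. Let $\xi$ be uniform on $\{0,\dots,N-1\}$. Let $\xi'$ be an independent integer variable with $P(\xi'=t)=\delta\widehat\chi(\delta t)/(2\pi)$. Its characteristic function is $\chi(x/\delta)$ on $[-\pi,\pi]$, and $E\xi'^4\le K(N/D)^4$. Extend $Z$ to an independent standard normal sequence on $\boldsymbol Z$, and put

$$v_t=P(\xi+\xi'=t),\qquad X(\theta)=\sum_{t\in\boldsymbol Z}\sqrt{2v_t}\,Z_te^{\mathrm i\theta t}.\tag{21}$$

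For $\theta,\theta'\in[\delta,\pi-\delta]$ and $x=\theta-\theta'$, we have $EX(\theta)X(\theta')=0$ and

$$EX(\theta)\overline{X(\theta')}=2e^{\mathrm ix(N-1)/2}\rho(x),\qquad\rho(x)=\frac{\sin(Nx/2)}{N\sin(x/2)}\,\chi(x/\delta).$$

Thus $X$ is smooth and stationary on $[\delta,\pi-\delta]$, and its restrictions to subsets at mutual distances at least $\delta/2$ are independent. The real and imaginary parts of $e^{-\mathrm i\theta(N-1)/2}X(\theta)$ are independent, each with covariance $\rho$. Moreover,

$$\rho(x)=1-\tfrac12\beta^2x^2+O(N^4x^4),\qquad\beta^2=\operatorname{Var}(\xi+\xi')=\frac{N^2}{12}\{1+O(D^{-2})\}.\tag{22}$$

For each $c_0>0$, the formula for $\rho$ shows that $|\rho|$ is bounded away from 1 on $[c_0/N,\pi]$, uniformly in $N$.

By Rice's formula for the envelope[5], the mean number of upcrossings of $u$ by $|X|^2$ per unit length is $\beta\sqrt{u/(2\pi)}\,e^{-u/2}$. Hence, for an interval $\Theta\subseteq[\delta,\pi-\delta]$,

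$$P\bigl(\max_\Theta|X|^2>u\bigr)\le\bigl(1+|\Theta|\beta\sqrt{u/(2\pi)}\bigr)e^{-u/2}.\tag{23}$$

Define $\widetilde I$ and $\widetilde W_j$ in the same way as $I$ and $W_j$, with $X$ in place of $X^0$.

**Lemma 7** $E\max_{j\le s}|W_j-\widetilde W_j|\le Ks/\Lambda$.

**Proof** Put $Y=X-X^0$ and $d_t=|v_t-P(\xi=t)|$. Then $\sum d_t\le2E|\xi'|/N\le K/D$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we have $E|Y(\theta)|^2\le K/D$. Splitting the sum at $|t|=2N$, we also have

$$E|Y'(\theta)|^2\le2\sum_tt^2d_t\le8N^2\sum_td_t+8E\xi'^2\le KN^2/D.$$

The supremum of $|Y|$ on a cell is at most the average of $|Y|+(\pi/N)|Y'|$ over that cell. By Jensen's inequality, for a small constant $c$ the variables $\eta_l=cD\sup_{\text{cell }l}|Y|^2$ satisfy $Ee^{\eta_l}\le K$. The sum of the $s$ largest $\eta_l$ is at most $s\Lambda+\sum_{l=1}^Ne^{\eta_l-\Lambda}$. Therefore the sum $\Sigma$ of the $s$ largest cell suprema of $|Y|^2$ satisfies $E\Sigma\le Ks\Lambda/D$.

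Separated frequencies lie in distinct cells, so $|W_j^{1/2}-\widetilde W_j^{1/2}|\le\Sigma^{1/2}$. Since $W_j\le2U_s$, the claim follows from Lemma 3 and the Cauchy–Schwarz inequality. □

Put $H=\lceil\Lambda^{13}\rceil$, $h=2\pi H/N$ and $n=\lfloor N/(2H)\rfloor$. For $1\le l\le n$, define the blocks and their maxima by

$$\Theta_l=[(l-1)h+\delta,\ lh-\delta],\qquad M_l=\sup\{\widetilde I(\theta,\varphi)\ ;\ (\theta,\varphi)\in B,\ \theta\in\Theta_l\}.$$

Since $h$ is a multiple of $2\pi/N$, the $M_l$ are independent and identically distributed. Let $M_{(1)}\ge\dots\ge M_{(n)}$ be their ordered values. Put $G(u)=P(M_1>u)$ and $u_1=2\Lambda+14\log\Lambda$.

**Lemma 8** *Uniformly for $u_0\le u\le u_1$,*

$$nG(u)=N_Be^{-u/2}\{1+O(\log\Lambda/\Lambda)\}.\tag{24}$$

**Proof** Let $B=B_{p,r}$. Then $M_1$ is the maximum of $2prH\{1+O(1/\Lambda)\}$ squared standard normal variables. Each exceeds $u$ with probability $\sqrt{2/(\pi u)}\,e^{-u/2}\{1+O(1/u)\}$. The correlations of distinct normal variables have modulus at most $1-c$. So two squares exceed $u$ together with probability at most $P((2-c)\chi_2^2>2u)=e^{-u/(2-c)}$. Bonferroni's inequalities give (24).

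Let $B=B_\infty$. By (22), $nh\beta\sqrt{u/(2\pi)}=N_B\{1+O(\log\Lambda/\Lambda)\}$, so (23) gives the upper bound.

For the lower bound, take a grid $\theta_j$ in $\Theta_1$ with mesh $x=\Lambda^{-2}/N$. It has at most $\Lambda^K$ points. Put

$$X_j=e^{-\mathrm i\theta_j(N-1)/2}X(\theta_j),\qquad\rho_1=\rho(x),\qquad a=\sqrt{1-\rho_1^2}=\beta x\{1+O(\Lambda^{-4})\}.$$

Let $\nu$ be the number of $j$ with $|X_j|\le\sqrt u<|X_{j+1}|$. Projecting onto the direction of $X_j$ gives $|X_{j+1}|\ge\rho_1|X_j|+a\zeta$, where $\zeta$ is standard normal and independent of $X_j$. Since $1-\rho_1\le a^2$, the index $j$ is counted whenever

$$\sqrt u-a(\zeta-a\sqrt u)<|X_j|\le\sqrt u .$$

The density $ye^{-y^2/2}$ of $|X_j|$ decreases for $y\ge1$. So this event has probability at least

$$\sqrt u\,e^{-u/2}\,E\min\{a(\zeta-a\sqrt u)_+,\sqrt u-1\}=a\sqrt{u/(2\pi)}\,e^{-u/2}\{1+O(1/\Lambda)\}.$$

Hence $E\nu\ge h\beta\sqrt{u/(2\pi)}\,e^{-u/2}(1-K/\Lambda)$. Since $G(u)\ge E\nu-\Lambda^KP(\nu\ge2)$, it suffices to prove

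$$P(\nu\ge2)\le\Lambda^Ke^{-(1+c)u/2}.\tag{25}$$

If $\nu\ge2$, there are $j<k<l$ with $|X_j|,|X_l|>\sqrt u$ and $|X_k|\le|X_{k\pm1}|$. Fix such a triple of indices. Write $X_{k\pm1}=\rho_1X_k+Y_\pm$, where $(Y_+,Y_-)$ is independent of $X_k$. The real and imaginary parts of $Y_\pm$ have variance $a^2$. By (22), those of $Y_++Y_-$ have variance $2+2\rho(2x)-4\rho_1^2=O(a^4)$. The inequalities $|X_k|\le|X_{k\pm1}|$ imply

$$2a^2|X_k|^2\le2|X_k|\,|Y_++Y_-|+|Y_+|^2+|Y_-|^2.$$

So one of $|Y_+|/a$, $|Y_-|/a$ and $|Y_++Y_-|/a^2$ is at least $|X_k|/2$. It follows that, for an absolute constant $c_1>0$ and all $w>0$,

$$P\bigl(|X_k|^2>w,\ |X_k|\le|X_{k\pm1}|\bigr)\le3e^{-(1+c_1)w/2}.\tag{26}$$

Choose $\alpha\in(0,1)$ with $\alpha^2(1+c_1)>1$. Then choose $c_0$ so that $\rho\ge(1+\alpha)/2$ on $[0,c_0/N]$. There are three cases.

1. If $|X_k|>\alpha\sqrt u$, we apply (26) with $w=\alpha^2u$.
2. If $|X_k|\le\alpha\sqrt u$ and $\theta_l-\theta_j\le c_0/N$, then $X_k-\rho(\theta_k-\theta_j)X_j$ has modulus at least $(1-\alpha)\sqrt u/2$. This variable is independent of $X_j$, and its two parts have variance at most 1. The probability is at most $e^{-u/2-(1-\alpha)^2u/8}$.
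3. If $\theta_l-\theta_j>c_0/N$, then $|\rho(\theta_l-\theta_j)|\le1-c$. The probability is at most $P((2-c)\chi_4^2>2u)$.

Each bound is at most $Ke^{-(1+c)u/2}$ for a suitable $c>0$. Summing over the triples gives (25). □

By (24), $nG(u_0)\ge cs\Lambda^{13/2}$. Chebyshev's inequality for the number of $M_l$ above $u_0$ then gives

$$E(u_0-M_{(s)})_+\le u_0P(M_{(s)}\le u_0)\le K/\Lambda.\tag{27}$$

**Lemma 9** $E\max_{j\le s}\bigl|\widetilde W_j-\sum_{l\le j}M_{(l)}\bigr|\le Ks/\Lambda$.

**Proof** Parameters from distinct blocks are separated, so $\widetilde W_j\ge\sum_{l\le j}M_{(l)}$.

For the converse, cover the part of $[\delta,\pi-\delta]$ outside the blocks by at most $Kn$ subintervals $\Theta'$ of length at most $\delta/2$. Put

$$M_l'=\sup\bigl\{\min(|X(\theta)|^2,|X(\theta')|^2)\ ;\ \theta,\theta'\in\Theta_l,\ |\theta-\theta'|\ge\delta\bigr\}.$$

A separated tuple has at most one member in each $\Theta'$, and at most $H$ members in each block. In block $l$, all members except one with the largest value satisfy $\widetilde I\le M_l'$. Using $\widetilde I\le u_0+(\widetilde I-u_0)_+$ for every member, we obtain for all $j\le s$

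$$\widetilde W_j-\sum_{l\le j}M_{(l)}\le s(u_0-M_{(s)})_++\sum_{\Theta'}\bigl(\max_{\Theta'}|X|^2-u_0\bigr)_++H\sum_{l=1}^n(M_l'-u_0)_+ .$$

The first term is controlled by (27). By (23), the second has mean at most $KnD\sqrt\Lambda\,e^{-u_0/2}\le Ks/\Lambda$.

For the third, cut a block into at most $KH$ intervals of length at most $\delta/4$. The points $\theta,\theta'$ in the definition of $M_l'$ lie in two intervals on which $X$ is independent. Thus (23) gives $P(M_l'>u)\le\Lambda^Kue^{-u}$ for $u\ge1$. The third term therefore has mean at most $s\Lambda^Ke^{-\Lambda}$. □

We can now prove the main result.

**Theorem 2** *Let $B$ be $B_{p,r}$ or $B_\infty$, let $N_B$ be given by (20), and suppose that $\Lambda=\log(N/s)\ge\Lambda_0$. On an extension of the probability space there are arrival times $\Gamma_1<\Gamma_2<\cdots$ of a Poisson process with unit rate such that*

$$E\max_{j\le s}\Bigl|U_j-2\sum_{l=1}^j\log\frac{N_B}{\Gamma_l}\Bigr|\le Ks\frac{(\log\Lambda)^2}\Lambda.\tag{28}$$

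*Consequently, the expectations of the empirical loss and of the expected loss are given by (4) with*

$$C^B(s,N)=2s\Bigl\{\log N_B+1+\gamma-\sum_{j=1}^s\frac1j+O\Bigl(\frac{(\log\Lambda)^2}\Lambda\Bigr)\Bigr\}.\tag{29}$$

*The constants do not depend on $s$ or $N$.*

**Proof** Put $L_l=2\log(N_B/\Gamma_l)$. By Theorem 1 and Lemmas 7 and 9, (28) follows once we show $\sum_{l\le s}E|M_{(l)}-L_l|\le Ks\epsilon$.

The ratios $\Gamma_l/\Gamma_{n+1}$, $l\le n$, are distributed as uniform order statistics. By the quantile transformation we may therefore construct the $\Gamma_l$ so that

$$M_{(l)}>u\iff\Gamma_l<\Gamma_{n+1}G(u).$$

On the other hand, $L_l>u$ if and only if $\Gamma_l<\mu(u)\equiv N_Be^{-u/2}$.

Outside an event of probability at most $K\Lambda^2/n\le\Lambda^{-2}$, we have $|\Gamma_{n+1}/n-1|\le1/\Lambda$. In that case Lemma 8 gives, with $\epsilon'=K\log\Lambda/\Lambda$,

$$\mu(u+\epsilon')\le\Gamma_{n+1}G(u)\le\mu(u-\epsilon')\qquad(u_0\le u\le u_1).$$

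Hence the truncations of $M_{(l)}$ and $L_l$ to $[u_0,u_1]$ differ by at most $\epsilon'$. On the exceptional event they differ by at most $28\log\Lambda$.

By (23), the total mean error of the truncations from above is at most

$$\int_{u_1}^\infty\{nG(u)+\mu(u)\}\,du\le KN\sqrt\Lambda\,e^{-u_1/2}\le Ks/\Lambda.$$

The total mean error of the truncations from below is also at most $Ks/\Lambda$. This follows from (27) and from

$$E(u_0-L_s)_+=2E\Bigl(\log\frac{\Gamma_s}{\mu(u_0)}\Bigr)_+\le\frac{2s}{\mu(u_0)}\le\frac K\Lambda .$$

This proves (28). Finally, $E\log\Gamma_l=\sum_{j<l}1/j-\gamma$, so $\sum_{l\le s}E\log\Gamma_l=s(\sum_{j\le s}1/j-1-\gamma)$. This gives (29). □

## 7. Discussion

For $B=B_{1,1}$, formula (29) replaces both bounds of Theorem 3 of [10] by one expression with error $o(s)$. For $B=B_\infty$, it replaces the one-sided bound which Corollary 3 of [10] gives for the sinusoidal network. Subtracting the formulas, and using the monotonicity of $C^B$ in $B$, we obtain the cost of leaving the orthonormal system.

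**Corollary 1** *Uniformly for $\Lambda\ge\Lambda_0$,*

$$C^{B_{p,r}}(s,N)-C^{ODV}(s,N)=2s\{\log(pr)+O(\epsilon)\},\tag{30}$$

$$C^{B_\infty}(s,N)-C^{ODV}(s,N)=2s\Bigl\{\log\log\frac Ns+\log\frac\pi{\sqrt{12}}+O(\epsilon)\Bigr\}.\tag{31}$$

*For every $B$ between $B_{1,1}$ and $B_\infty$, we have $|C^B(s,N)/s-2\Lambda|\le\log\Lambda+K$.*

Thus the orthonormal discrete representation predicts the leading term for the network correctly. The second term, however, has the opposite sign: it is $-s\log\log(N/s)$ for the former and $+s\log\log(N/s)$ for the latter.

This precision is enough to locate the critical penalty for the network. Let $\widehat s$ be the smallest minimizer, over all $j\ge0$, of the minimum empirical loss of $\mathcal M^{B_\infty}(j)$ plus $\sigma_*^2\lambda_Nj/N$. Equivalently, $\widehat s$ is the smallest maximizer of $U_j-j\lambda_N$. The calibration below is the one suggested by a single periodogram peak[14][18]. We show that it remains exact for the joint fit, with no upper bound on the number of units.

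**Corollary 2** *If $\lambda_N=2\log N+\log\log N+\log(\pi/12)+x$ for a fixed real $x$, then $\widehat s$ converges in distribution to the Poisson law with mean $e^{-x/2}$. For a general positive sequence $\lambda_N$,*

$$P(\widehat s=0)\to1\iff\lambda_N-2\log N-\log\log N\to\infty.\tag{32}$$

**Proof** Fix $s_0$. By (28), the vector $(U_j-j\lambda_N)_{j\le s_0}$ converges in distribution to $\bigl(\sum_{l\le j}(-x-2\log\Gamma_l)\bigr)_{j\le s_0}$. Almost surely, the unique maximizer of the limit is the smaller of $s_0$ and the number of $l$ with $\Gamma_l<e^{-x/2}$. This number is Poisson with mean $e^{-x/2}$.

Since $U_j=\|Z\|^2$ for $j\ge N$, it remains to bound the probability that $U_j>j\lambda_N$ for some $j$ with $s_0<j\le N$.

First let $s$ run through $2s_0,4s_0,\dots$ up to $2(\log N)^2$. Suppose that $U_j>j\lambda_N$ for some $j\in(s/2,s]$. Since $2\log N_B\le\lambda_N-x$, either the maximum in (28) or the sum $\sum_l(2-x-2\log\Gamma_l)_+$ exceeds $s/2$. The latter has mean $2e^{1-x/2}$. By Markov's inequality, the total probability over these $O(\log\log N)$ values of $s$ is at most $Ke^{-x/2}/s_0+o(1)$.

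Next let $(\log N)^2<j\le N$. For large $N$ we have $EU_j\le j(\lambda_N-1)$. This follows from (29) if $\log(N/j)\ge\Lambda_0$, and from $EU_j\le N$ otherwise. The function $\sqrt{U_j}$ is 1-Lipschitz in $Z$, so Gaussian concentration gives $P(U_j>j\lambda_N)\le e^{-j/(8\lambda_N)}$. The sum of these bounds tends to zero.

Letting $N\to\infty$ and then $s_0\to\infty$ proves the Poisson limit. Since $P(\widehat s=0)$ is nondecreasing in $\lambda_N$, (32) follows. □

## 8. Conclusion

For every sinusoidal dictionary containing the Fourier basis, we showed that the least square fit of $s$ basis functions to Gaussian noise equals the best sum of $s$ separated peaks, up to $o(s)$ in mean. For oversampled dictionaries and for the unrestricted sinusoidal network, this determines the expectations of the empirical loss and of the expected loss up to $o(s/N)$, uniformly as $N/s\to\infty$. It also gives the limit law of the selected number of hidden units.

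As in [10], the true function was taken to be zero. Outside the orthonormal case, our proofs also rely on sinusoidal units and equally spaced one-dimensional inputs. Nonzero true functions, other inputs, and the range in which $s$ is proportional to $N$ are not covered.
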